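\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Gk}{\mathcal{G}_k(\Theta)}

\begin{document}

\begin{center}
{\bf\LARGE Convergence Rates for Mixture of Experts\\[4pt] under a Temperature Schedule}

\vspace{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The dense-to-sparse gate of a mixture of experts (MoE) is designed to run at a sequence of temperatures, but its estimation theory holds the temperature fixed. We ask what can be learned when one MoE regression function is observed at several temperatures with known ratios. For a linear router and polynomial experts, two temperatures are enough. The over-specified least squares estimator is consistent exactly when their relative gap is of larger order than $n^{-1/2}$, and it then discards all surplus experts and converges at the rate $n^{-1/2}$. For arbitrary analytic routers and experts, almost every schedule of $2k$ temperatures gives the same rate, with no strong identifiability or algebraic independence condition. These results cover generic true models and any fitted size $k$ below twice the true size, a threshold that cannot be raised. A schedule also identifies \emph{nonparametric} routers and experts. Under nondegeneracy conditions, the local minimax rate in supremum norm for smoothness $\alpha\ge d+m$ is $n^{-\alpha/(2\alpha+d+2m)}$ up to a logarithm, where $d$ is the input dimension and $m$ is the largest number of gating scores that tie at one input.
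\end{abstract}

\section{Introduction}

A mixture of experts \cite{jacobs} averages the outputs of several sub-models with weights that a softmax gate computes from the input. The dense-to-sparse gate of Nie et al.\ \cite{nie} divides the gating scores by a temperature and lowers it according to a schedule, so that the weights move from nearly uniform to nearly one-hot.

Nguyen, Ho and Rinaldo \cite{source} studied this gate in a regression model with a single unknown temperature. They report the rate $(\log n/n)^{1/4}$ for over-specified experts, provided that the router and the experts are algebraically independent. For linear routers, and for linear experts, their lower bounds are slower than every polynomial rate. The temperature thus appears in their analysis as an obstacle, to be overcome by changing the architecture.

The temperature is also a quantity that the user can vary. Doing so reweights the experts and leaves their outputs unchanged, so each temperature reveals a new average of the same numbers. This leads to our question: \emph{how many temperatures does it take to recover the experts, and which conditions on the architecture are then still needed?}

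\medskip\noindent
\textbf{Related works.} The closest work is \cite{source}, which builds on the least squares analysis in \cite{squares}. A single unknown temperature was also treated for Gaussian MoE \cite{temperature} and for sigmoid-gated classification \cite{pham}, and the zero-temperature limit was examined in \cite{rastegar}. For Gaussian MoE, Hai et al.\ \cite{hai} obtained fast rates by merging over-fitted atoms, and Nguyen et al.\ \cite{separation} bounded the error of parametric expert functions in terms of their separation. There the conditional law displays the experts as mixture components, whereas a regression function displays only their average. Zhang and Zhang \cite{zhang} observed that replicating all experts at once leaves a softmax MoE unchanged. We are not aware of an earlier estimation theory for an MoE observed along a schedule.

Several ideas below come from other fields. Fitting a Boltzmann average across temperatures is an old practice in chemistry \cite{gutowsky}. Treating exponential sums as Laurent polynomials goes back to Ritt \cite{ritt}, our count of generic experiments follows Sontag \cite{sontag}, and Lemma~\ref{lem:analytic} is a Bernstein inequality of the kind studied in \cite{yomdin}. Our nonparametric estimator is a pseudo-outcome regression \cite{kennedy}. Its slow rate has analogues in regression with a degenerate design \cite{gaiffas} and in the recovery of nearly colliding spikes \cite{batenkov}.

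\medskip\noindent
\textbf{Problem setting.} A \emph{schedule} is a vector $(t_1,\dots,t_M)$ of distinct positive numbers. We observe i.i.d.\ triples $(X_i,T_i,Y_i)$, $i\in[n]$, with
\begin{equation}\label{eq:model}
Y_i=g_{G_*}(X_i,T_i)+\varepsilon_i,\qquad
g_{G_*}(x,t):=\sum_{j=1}^{k_*}\mathrm{Softmax}\Big(t\cdot\frac{\pi(x,\omega_j^*)+\beta_j^*}{\tau^*}\Big)\,\E(x,\eta_j^*).
\end{equation}
The variables $X_i,T_i,\varepsilon_i$ are independent. The law $\mu$ of $X_i$ has a density on $\X=[0,1]^d$ bounded away from zero and infinity, $T_i$ is uniform on the schedule, and $\varepsilon_i\sim\mathcal N(0,\nu)$ with $\nu>0$. Observation $i$ is thus taken at temperature $\tau^*/T_i$, where $\tau^*$ is unknown. The case $M=1$ is the model of \cite{source}.

Let $\Gk$ be the set of lists $G=(\beta_i,\omega_i,\tau,\eta_i)_{i\le k'}$ with $1\le k'\le k$ entries in $\Theta$. We use lists in place of mixing measures because merging two equal atoms changes the dependence on $t$. The least squares estimator is
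\[
\widehat G_n\in\operatorname*{arg\,min}_{G\in\Gk}\mathrm{RSS}(G),\qquad \mathrm{RSS}(G):=\sum_{i=1}^n\big(Y_i-g_G(X_i,T_i)\big)^2 .
\]

\noindent
\textbf{Contributions.} We answer the question in three settings (see Table~\ref{tab}).

\smallskip\noindent
\emph{1. Linear router.} With polynomial experts and the schedule $(1,1+\Delta_n)$, over-specified least squares is consistent if and only if $\sqrt n\Delta_n\to\infty$. Its rate is then $n^{-1/2}$.

\smallskip\noindent
\emph{2. General router.} For any analytic router and experts, almost every schedule of $2k$ temperatures gives the rate $n^{-1/2}$. No such statement holds with $2k_*-2$ temperatures.

\smallskip\noindent
\emph{3. Nonparametric MoE.} We find the minimax exponent for H\"older routers and experts. It is determined at the inputs where gating scores tie, and each tied expert costs as much as two input dimensions.

\begin{table}[h]
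\centering\small
\caption{Expert estimation with $k_*<k<2k_*$, up to logarithmic factors.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Router and experts & One temperature & Schedule & Theorem\\ \hline
Linear & no polynomial rate \cite{source} & $n^{-1/2}$, $M=2$ & \ref{thm:linear}\\ \hline
Analytic & $n^{-1/4}$ if algebraically independent \cite{source} & $n^{-1/2}$, $M=2k$ & \ref{thm:general}\\ \hline
$\alpha$-H\"older & not identifiable & $n^{-\alpha/(2\alpha+d+2m)}$, $M=2k_*^2$ & \ref{thm:nonpar}\\ \hline
\end{tabular}
\end{table}

\noindent
\textbf{Organization.} Section~\ref{sec:par} treats parametric models and Section~\ref{sec:nonpar} nonparametric ones. Section~\ref{sec:disc} discusses implications and limitations. All proofs are in the appendices.

\medskip\noindent
\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean norm. For a function $f(x,t)$, we put $\|f\|_2^2:=M^{-1}\sum_l\|f(\cdot,t_l)\|^2_{L^2(\mu)}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the model class, the true model and the schedule unless stated otherwise. They never depend on $n$ or on the fitted model.

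\section{Parametric Routers and Experts}\label{sec:par}

We first introduce the assumptions, the regression rate and the loss function shared by our two parametric results.

\medskip\noindent
\textbf{Assumptions.}

\smallskip\noindent
\emph{(A.1)} The set $\Theta$ is compact, $\tau>0$ on $\Theta$, and $G_*\in\Gk$. The functions $\pi$ and $\E$ are jointly real analytic in the input and the parameter on a neighborhood of $\X\times\Theta$.

\smallskip\noindent
\emph{(A.2)} The true experts are distinct functions, and $2\le k_*\le k<2k_*$.

\smallskip
Assumption (A.1) allows networks of any width and depth with GELU, sigmoid or tanh activations, however redundantly they are parametrized. The bound $k<2k_*$ is needed because of replication \cite{zhang}. Indeed, replacing every expert by two experts with the same score and outputs $\E(x,\eta_j^*)\pm c$ preserves $g_{G_*}$ at all temperatures.

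\begin{proposition}\label{prop:reg}
Under (A.1), $\|g_{\widehat G_n}-g_{G_*}\|_2=O_P(n^{-1/2})$. This holds uniformly over $G_*\in\Gk$ and over schedules of a fixed length in a fixed compact interval.
\end{proposition}

\noindent
The proof is in Appendix~\ref{app:reg}.

\medskip\noindent
\textbf{Loss function.} At one input, an MoE with $k'$ experts is described by a \emph{state} $\vartheta=(s,v)$ in
$\St_{k'}:=\{(s,v)\in\R^{k'}\times\R^{k'}:\sum_is_i=0\}$.
We call $s_i$ the scores and $v_i$ the values. The output of a state is
\[
\Phi(\vartheta,t):=\frac{N(t)}{D(t)},\qquad N(t):=\sum_iv_ie^{ts_i},\qquad D(t):=\sum_ie^{ts_i}.
\]
Let $\theta_G(x)$ be the state whose scores are the numbers $(\pi(x,\omega_i)+\beta_i)/\tau$ minus their mean, and whose values are $\E(x,\eta_i)$. Then $g_G(x,t)=\Phi(\theta_G(x),t)$. For two state-valued maps with the same number of experts, define
\[
\Ls(\theta,\theta'):=\min\Big\{1,\ \min_\sigma\sup_{x\in\X}\|\sigma\theta(x)-\theta'(x)\|\Big\},
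\]
where $\sigma$ runs over relabelings of the experts. If the numbers of experts differ, set $\Ls:=1$. We abbreviate $\Ls(G,G_*):=\Ls(\theta_G,\theta_{G_*})$. This loss satisfies the triangle inequality. It is small only if the number of experts is correct and every score and every expert is uniformly accurate.

\begin{definition}[Non-resonance]
Elements $u_1,\dots,u_{k_*}$ of a vector space are non-resonant if $u_2-u_1,\dots,u_{k_*}-u_1$ are linearly independent over $\Q$. A state is non-resonant if its scores are non-resonant and its values are distinct.
\end{definition}

\noindent
\textbf{Example.} Gating slopes are non-resonant if they are affinely independent, and almost surely if they have a joint density. For any router, the score functions are non-resonant for almost all biases.

Some condition of this kind is needed. Take $d=1$, a linear router, zero biases, $\tau=1$ and constant experts. Consider the two models
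\[
\omega=(0,1,2,3,4,5),\ v=(0,1,2,5,-4,7)\qquad\text{and}\qquad \omega=(0,1,1,2,2,3),\ v=(0,0,1,1,2,7).
\]
With $z=e^{tx}$, the numerator and denominator of the first are those of the second multiplied by $1-z+z^2$. Hence the models agree at every temperature. This is the factorization behind the Sicherman dice.

\subsection{Linear router}

At $t=1$, an expert of weight $w$ can be split into two experts of weight $w/2$ with no visible effect. At another $t$ the halves have total weight $2^{1-t}w^t$, so the split becomes visible. The next theorem shows that a second temperature exposes every use of surplus experts.

\begin{theorem}\label{thm:linear}
Assume (A.1) and (A.2). Let $\pi(x,\omega)=\omega^\top x$, let $\E(x,\eta)$ be the polynomial in $x$ with coefficient vector $\eta$, and let $\omega_1^*,\dots,\omega_{k_*}^*$ be non-resonant. Use the schedule $(1,1+\Delta_n)$ with $0<\Delta_n\le1$.
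\begin{enumerate}
\item[(a)] There is $c>0$, independent of $\Delta_n$, such that
\[
\|g_G-g_{G_*}\|_2\ge c\min\{\Ls(G,G_*),\Delta_n\}\qquad\text{for all }G\in\Gk .
\]
Consequently, if $\sqrt n\Delta_n\to\infty$, then $\Ls(\widehat G_n,G_*)=O_P(n^{-1/2})$.
\item[(b)] Suppose that $k>k_*$ and that $(\beta_1^*-\tau^*\log2,\omega_1^*,\tau^*,\eta_1^*)$ is interior to $\Theta$. If $\sqrt n\Delta_n\not\to\infty$, then $\Ls(\widehat G_n,G_*)$ does not tend to zero in probability.
\end{enumerate}
\end{theorem}

\noindent
The proof is in Appendix~\ref{app:linear}. The theorem has two consequences when $\sqrt n\Delta_n\to\infty$.

\smallskip\noindent
\emph{(i) Parameter estimation rates:} The coefficients $\eta_j^*$ converge at the rate $n^{-1/2}$, and so do the ratios $(\beta_j^*,\omega_j^*)/\tau^*$ up to a common translation. The model depends on $\tau^*$ only through these ratios. The rate does not deteriorate as the gap $\Delta_n$ shrinks.

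\smallskip\noindent
\emph{(ii) Number of experts:} With probability tending to one, $\widehat G_n$ has exactly $k_*$ experts, although no penalty or merging step is used.

\subsection{General router}

With a longer schedule, the state at a single input can be read from the outputs at that input. Relations between the router and the experts as functions of $x$ then play no role.

\begin{theorem}\label{thm:general}
Assume (A.1) and (A.2), and let the true scores be non-resonant as functions on $\X$. For every schedule with $M\ge kk_*$, and for Lebesgue almost every schedule with $M\ge2k$,
\[
\|g_G-g_{G_*}\|_2\gtrsim\Ls(G,G_*)\quad\text{for all }G\in\Gk,\qquad\text{and hence}\qquad \Ls(\widehat G_n,G_*)=O_P(n^{-1/2}).
\]
In contrast, for any schedule with $M\le2k_*-2$, almost every state in $\St_{k_*}$ lies on a nonconstant curve of states with the same $M$ outputs. In that case even constant routers and experts are not identifiable.
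\end{theorem}

\noindent
The proof is in Appendix~\ref{app:general}.

\smallskip\noindent
\emph{(i) Expert estimation rates:} Each expert is recovered to uniform accuracy $\epsilon$ from $O(\epsilon^{-2})$ observations. The single-temperature bound of \cite{source} for over-specified experts is $O(\epsilon^{-4})$ and requires algebraic independence.

\smallskip\noindent
\emph{(ii) Larger fitted classes:} If $k\ge2k_*$, one can minimize $\mathrm{RSS}(G)+k'\log n$. By inequality \eqref{eq:rss} below, surplus experts gain only $O_P(1)$ over $G_*$. By the same inequality and the theorem with $k=k_*$, models with too few experts lose an amount of order $n$. Almost every schedule of $2k_*$ temperatures therefore gives the rate $n^{-1/2}$, and this number is within one of the smallest possible.

\section{Nonparametric Routers and Experts}\label{sec:nonpar}

At one temperature a nonparametric MoE is not identifiable, since we can set every expert equal to the regression function and choose the router freely. A schedule removes this ambiguity.

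\medskip\noindent
\textbf{Problem setting.} Let $\mathcal H_k$ consist of the maps $\theta=(s,v):\X\to\St_{k'}$, $k'\le k$, with $\|\theta\|_{C^\alpha}\le R$. Here $C^\alpha$ is the H\"older space with $\lceil\alpha\rceil-1$ derivatives. The regression function in \eqref{eq:model} is now $g_\theta(x,t):=\Phi(\theta(x),t)$. We fix $\theta^*$ with $k_*$ experts and $\|\theta^*\|_{C^\alpha}<R$, and study the minimax risk over
\[
\mathcal U:=\{\theta:\X\to\St_{k_*}:\ \|\theta-\theta^*\|_{C^\alpha}\le\epsilon_0\}.
\]

\noindent
\textbf{Ties.} Where several scores are equal, every temperature gives the corresponding experts equal weights, and only their sum is visible. Ties occur whenever the ranking of the experts depends on the input. The following condition rules out further degeneracies.

\begin{definition}[Regularity]
A state is regular if one of its scores differs from all the others, and if the only pairs $A,B\in\mathrm{span}\{e^{ts_j}:j\in[k_*]\}$ with $AD=BN$ are the constant multiples of $(N,D)$.
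\end{definition}

\noindent
\emph{(B.1)} The state $\theta^*(x)$ is regular for all $x$, and non-resonant for a dense set of $x$.

\smallskip\noindent
\emph{(B.2)} If $i\ne j$ and $s_i^*(x)=s_j^*(x)$, then $\nabla s_i^*(x)\ne\nabla s_j^*(x)$.

\smallskip\noindent
\emph{(B.3)} The largest number $m$ of scores that share one value at one input is at least two. At some input where $m$ scores tie, the corresponding expert values are not all equal.

\smallskip
With enough experts, these assumptions hold after a generic change of the biases and intercepts.

\begin{proposition}\label{prop:generic}
Let $k_*>2d$, $\alpha>d$ and $\theta^0\in C^\alpha(\X,\St_{k_*})$. For almost every constant $\vartheta\in\St_{k_*}$, the map $\theta^*=\theta^0+\vartheta$ satisfies (B.1) and (B.2). If it has a tie, it also satisfies (B.3), with $m\le d+1$.
\end{proposition}

\noindent
The proof is in Appendix~\ref{app:generic}.

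\begin{theorem}\label{thm:nonpar}
Assume (B.1)--(B.3), $k_*\le k<2k_*$ and $\alpha\ge d+m$. Fix any schedule with $M\ge2k_*^2$. For every sufficiently small $\epsilon_0>0$, there are constants $c,C>0$ such that
\begin{align}
&\lim_{n\to\infty}\ \sup_{\theta\in\mathcal U}\ \mathbb P_\theta\Big(\Ls(\widehat\theta_n,\theta)>C(\log n/n)^{\frac{\alpha}{2\alpha+d+2m}}\Big)=0,\label{eq:upper}\\
&\liminf_{n\to\infty}\ \inf_{\overline\theta_n}\ \sup_{\theta\in\mathcal U}\ \mathbb P_\theta\Big(\Ls(\overline\theta_n,\theta)\ge c\,n^{-\frac{\alpha}{2\alpha+d+2m}}\Big)>0.\label{eq:lower}
\end{align}
The estimator $\widehat\theta_n$ uses only $\alpha,R,k,m$ and the schedule. The lower bound remains true if the loss counts only the experts.

If instead $k_*=2$, the two experts differ at every input, their scores tie somewhere, and (B.2) holds, then the same statement holds with $m$ replaced by $3$.
\end{theorem}

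\noindent
The proof is in Appendix~\ref{app:nonpar}.

\smallskip\noindent
\emph{(i) Expert estimation rates:} The regression function can be estimated with the usual exponent $\alpha/(2\alpha+d)$, so the experts are strictly harder to estimate. At distance $h$ from an $m$-fold tie, a change of size $\epsilon$ in the experts can be offset by the router so that the output changes by only $O(\epsilon h^m)$ to first order.

\smallskip\noindent
\emph{(ii) Dependence on the number of experts:} The exponent depends on the routing geometry only through $m$. In the setting of Proposition~\ref{prop:generic} with $\alpha\ge2d+1$, it is at least $\alpha/(2\alpha+3d+2)$, however many experts there are.

\section{Discussion}\label{sec:disc}

Our results suggest that the design of the experiment can replace conditions on the architecture.

\smallskip\noindent
\emph{(i) Schedule design:} A very small second temperature step suffices for linear routers with polynomial experts. For general analytic models, a random schedule whose length is linear in the number of experts suffices.

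\smallskip\noindent
\emph{(ii) Gating design:} For nonparametric experts, the sample size is governed by the largest tie among the scores.

\smallskip
The analysis has limitations. The parameters stay fixed while the temperature changes, as when a trained layer is probed or distilled, so we say nothing about training dynamics or computation. Our constants depend on the true model, and the exact removal of surplus experts uses the compactness of $\Theta$. We have not decided whether $2k_*-1$ generic temperatures suffice. Theorem~\ref{thm:nonpar} leaves a logarithmic gap. It does not cover $\alpha<d+m$ or, for $k_*>2$, inputs at which no score is untied. Hierarchical gates under a schedule also remain open.

\appendix
\bigskip
\begin{center}
\textbf{\Large Supplement to ``Convergence Rates for Mixture of Experts under a Temperature Schedule''}
\end{center}

\noindent
We use three standard facts.
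\begin{itemize}
\item Exponentials with distinct frequencies are linearly independent over the rational functions.
\item A nonzero sum $\sum_rp_r(t)e^{\lambda_rt}$, with real polynomials $p_r$ and real $\lambda_r$, has fewer than $\sum_r(1+\deg p_r)$ real zeros. This follows from Rolle's theorem, and we call it the \emph{zero count}.
\item The Kullback--Leibler divergence between the sample laws under regression functions $g$ and $g'$ is $n\|g-g'\|_2^2/(2\nu)$. When it is bounded, an event of probability at least $1/2$ under one law has probability bounded away from zero under the other.
\end{itemize}

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\textbf{Proof overview.} We first show algebraically that two temperatures identify the model, even in the limit where they merge. We then prove the local and global parts of the inverse bound, and finally part (b).

Let $K\supseteq\R$ be a field and $\Gamma$ a vector space over $\Q$. Let $K[\Gamma]$ be the ring of finite sums $\sum_uc_uz^u$, with $z^uz^{u'}=z^{u+u'}$. For non-resonant $u_1^*,\dots,u_{k_*}^*\in\Gamma$, fix $\Q$-linear maps $\ell_j:\Gamma\to\Q$ with $\ell_j(u_j^*-u_l^*)=1$ for all $l\ne j$.

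\begin{lemma}\label{lem:faces}
Let $D^*=\sum_jw_jz^{u_j^*}$ and $N^*=\sum_jw_jv_j^*z^{u_j^*}$, where the $u_j^*$ are non-resonant, $w_j>0$, and the $v_j^*\in K$ are distinct. Suppose that $N,D\in K[\Gamma]$ satisfy $ND^*=N^*D$. Then either $N=D=0$, or $D\neq0$ and the $k_*$ sets of maximizers of $\ell_1,\dots,\ell_{k_*}$ on the support of $D$ are pairwise disjoint. In particular, if $D$ has fewer than $k_*$ terms, then $N=D=0$.
\end{lemma}

\begin{proof}
Dividing $N^*$ and $D^*$ by a monomial, assume $u_1^*=0$. The other $u_j^*$ form a basis of a lattice $\Lambda$, so $K[\Lambda]$ is a Laurent polynomial ring. In this ring $D^*$ is a polynomial of degree one that is not a monomial, hence a prime. It does not divide $N^*$, which has degree at most one and is not proportional to $D^*$. Splitting $N$ and $D$ along the cosets of $\Lambda$, we obtain $D=HD^*$ and $N=HN^*$ for some $H\in K[\Gamma]$.

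Suppose $H\ne0$, and let $b_j$ be the maximum of $\ell_j$ on its support. The terms of $HD^*$ with the largest value of $\ell_j$ all come from $w_jz^{u_j^*}H$ and cannot cancel. So the maximum of $\ell_j$ on the support of $D$ is $b_j+\ell_j(u_j^*)$. Each point of that support has the form $a+u_l^*$ with $a$ in the support of $H$. For $j\ne l$ we have $\ell_j(a+u_l^*)\le b_j+\ell_j(u_j^*)-1$, so the point can maximize only $\ell_l$.
\end{proof}

\begin{lemma}\label{lem:two}
For a list $(\beta_i,u_i,v_i)_{i\le k'}$ in $\R\times\Gamma\times K$ with $1\le k'<2k_*$, put
\[
D_t=\sum_ie^{t\beta_i}z^{u_i},\qquad N_t=\sum_ie^{t\beta_i}v_iz^{u_i}.
\]
Define $D_t^*,N_t^*$ in the same way from a list of length $k_*$ with non-resonant $u_j^*$ and distinct $v_j^*$. Suppose that $\Psi_t:=N_tD_t^*-N_t^*D_t$ has at least two real zeros in $t$, counted with multiplicity. Then $k'=k_*$, and the lists agree up to order and a common translation of the pairs $(\beta_i,u_i)$.
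\end{lemma}

\begin{proof}
The function $\Psi_t$ takes values in a finite-dimensional real vector space, so multiplicities are well defined.

\smallskip\noindent
\emph{Step 1 - Find an expert that is not split.} By positivity, the support of $D_t$ consists of all the $u_i$. Apply Lemma~\ref{lem:faces} at a zero of $\Psi_t$. Since $k'<2k_*$, some $\ell_j$ is maximized by exactly one index $i$. Relabel so that $i=j=1$, and translate both lists so that $(\beta_1,u_1)=(\beta_1^*,u_1^*)=(0,0)$. This preserves the zeros of $\Psi_t$ and their multiplicities. Now $\ell_1(u_i)<0$ for $i\ge2$, and $\ell_1(u_j^*)=-1$ for $j\ge2$.

\smallskip\noindent
\emph{Step 2 - Find all the true frequencies.} We have
\[
\Psi_t=\sum_{i,j}e^{t(\beta_i+\beta_j^*)}(v_i-v_j^*)z^{u_i+u_j^*}.
\]
Only the pair $(1,1)$ contributes to $z^0$, so $v_1=v_1^*$. Let $\mathcal A_l:=\{i:u_i=u_l^*\}$, so that $\mathcal A_1=\{1\}$. Suppose $u_i+u_j^*=u_l^*$ with $l\ge2$. Applying $\ell_1$ shows that either $j=1$ and $i\in\mathcal A_l$, or $(i,j)=(1,l)$. Thus the coefficient of $z^{u_l^*}$ is
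\[
\sum_{i\in\mathcal A_l}e^{t\beta_i}(v_i-v_1^*)-e^{t\beta_l^*}(v_l^*-v_1^*),
\]
and it has two zeros. As $v_l^*\ne v_1^*$, the set $\mathcal A_l$ is nonempty. If $\mathcal A_l=\{i\}$, the two zeros force $\beta_i=\beta_l^*$, and then $v_i=v_l^*$.

\smallskip\noindent
\emph{Step 3 - Subtract the true model.} Put $\widetilde D_t=D_t-D_t^*$ and $\widetilde N_t=N_t-N_t^*$. Then $\Psi_t=\widetilde N_tD_t^*-N_t^*\widetilde D_t$. By Step 2, for every $t$ the support of $\widetilde D_t$ lies in the fixed set
\[
\{u_i:i\notin\textstyle\bigcup_l\mathcal A_l\}\cup\{u_l^*:|\mathcal A_l|\ge2\},
\]
which has at most $k'-k_*<k_*$ elements. Lemma~\ref{lem:faces} gives $\widetilde D_t=\widetilde N_t=0$ at each zero of $\Psi_t$. At a double zero it follows that $(\partial_t\widetilde N_t)D_t^*=N_t^*\,\partial_t\widetilde D_t$, and the same lemma gives $\partial_t\widetilde D_t=0$. Hence $\widetilde D_t$ has two zeros.

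By positivity, every index then lies in some $\mathcal A_l$. Moreover, $\sum_{i\in\mathcal A_l}e^{t(\beta_i-\beta_l^*)}-1$ has two zeros. If $|\mathcal A_l|\ge2$, each summand is less than one at a zero, so the numbers $\beta_i-\beta_l^*$ are nonzero and have one sign. The derivative then never vanishes, a contradiction. So every $\mathcal A_l$ is a singleton, and Step 2 completes the proof.
\end{proof}

We now take $K=\R(x)$ and $\Gamma=\R^d$, and identify $z^u$ with $e^{u^\top x}$. We replace $(\beta_i,\omega_i)$ by $(\beta_i,\omega_i)/\tau$, which preserves compactness and non-resonance, and so assume $\tau=\tau^*=1$.

\medskip\noindent
\textbf{Proof of the local part.} Let $G$ have $k_*$ experts. Translate its gate so that $(\beta_{k_*},\omega_{k_*})=(\beta^*_{k_*},\omega^*_{k_*})$, and let $\xi$ collect the remaining parameter differences from $G_*$. The map $\xi\mapsto\theta_G-\theta_{G_*}$ is linear and injective, so $\|\xi\|\asymp\sup_x\|\theta_G(x)-\theta_{G_*}(x)\|$.

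Let $\mathcal D$ be the derivative at $\xi=0$ of $\xi\mapsto g_G(\cdot,1)\in L^2(\mu)$. In the direction $(\dot\beta,\dot\omega,\dot\eta)$ it equals
\begin{equation}\label{eq:tangent}
\frac{\dot ND_1^*-N_1^*\dot D}{(D_1^*)^2},\qquad \dot D=\sum_{j<k_*}e^{\beta_j^*}(\dot\omega_j^\top x+\dot\beta_j)z^{\omega_j^*},
\end{equation}
where $\dot N$ is the corresponding derivative of the numerator. If \eqref{eq:tangent} vanishes, Lemma~\ref{lem:faces} gives $\dot D=\dot N=0$. The first equation gives $\dot\beta=0$ and $\dot\omega=0$, and the second then gives $\dot\eta=0$. So $\mathcal D$ is injective, and there is $\epsilon'\in(0,1)$ such that
\begin{equation}\label{eq:local}
\|g_G(\cdot,1)-g_{G_*}(\cdot,1)\|_{L^2(\mu)}\gtrsim\Ls(G,G_*)\qquad\text{whenever }\Ls(G,G_*)\le\epsilon'.
\end{equation}
This bound does not involve the second temperature.

\medskip\noindent
\textbf{Proof of the global part.} Suppose that there are $G_r\in\Gk$ and gaps $\Delta_r\in(0,1]$ with $\Ls(G_r,G_*)\ge\epsilon'$ and $\|g_{G_r}-g_{G_*}\|_2/\Delta_r\to0$. Along a subsequence the number of experts is constant, $G_r\to G$, and $\Delta_r\to\Delta\in[0,1]$. Then $\Ls(G,G_*)\ge\epsilon'$, and $f:=g_G-g_{G_*}$ vanishes at $t=1$ and $t=1+\Delta$. If $\Delta=0$, the difference quotients in $t$ converge uniformly, so $\partial_tf(\cdot,1)=0$ as well.

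Multiplying $f$ by the two softmax denominators gives $\sum_uc_u(x,t)e^{tu^\top x}$, where the polynomial $c_u(\cdot,t)$ is the coefficient of $z^u$ in $\Psi_t$. Hence $\Psi_1=\Psi_{1+\Delta}=0$. If $\Delta=0$, the derivative of this sum at $t=1$ is $\sum_u\partial_tc_u(x,1)e^{u^\top x}$, so $\Psi_t$ has a double zero. In both cases Lemma~\ref{lem:two} gives $\Ls(G,G_*)=0$, a contradiction.

Together with \eqref{eq:local}, this proves the inequality in (a). Proposition~\ref{prop:reg} then gives $\min\{\Ls(\widehat G_n,G_*),\Delta_n\}=O_P(n^{-1/2})$, and the rate follows.

\medskip\noindent
\textbf{Proof of part (b).} Pass to a subsequence with $\Delta_n=O(n^{-1/2})$. Let $G_\gamma$ replace the first true expert by two copies with bias $\beta_1^*-\log2$ and slopes $\omega_1^*\pm(\gamma,0,\dots,0)$. For small $\gamma$ it belongs to $\Gk$. At $t=1$ the unnormalized weight of that expert is multiplied by $\cosh(\gamma x_1)$, so
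\[
g_{G_\gamma}(\cdot,1)=g_{G_*}(\cdot,1)+\gamma^2\psi+O(\gamma^4).
\]
Here $\psi$ is the fraction in \eqref{eq:tangent} with $\dot D=\frac12x_1^2e^{\beta_1^*}z^{\omega_1^*}$ and $\dot N=\E(x,\eta_1^*)\dot D$. It is not in the range of $\mathcal D$, since otherwise Lemma~\ref{lem:faces} would make $x_1^2$ affine.

Suppose that $\Ls(G,G_*)\le\epsilon'$ and that $g_G(\cdot,1)$ is within $\gamma^2$ of $g_{G_\gamma}(\cdot,1)$ in $L^2(\mu)$. By \eqref{eq:local}, $\|\xi\|\lesssim\gamma^2$ after relabeling, so the difference of these functions is $\mathcal D\xi-\gamma^2\psi+O(\gamma^4)$. It follows that, for small $\gamma$,
\[
\inf\{\|g_G-g_{G_\gamma}\|_2:\ \Ls(G,G_*)\le\epsilon'\}\gtrsim\gamma^2 .
\]
Take $\gamma^2=C/\sqrt n$ with $C$ large. By Proposition~\ref{prop:reg}, the event $\Ls(\widehat G_n,G_*)>\epsilon'$ has probability at least $1/2$ under $G_\gamma$ for large $n$. Since $\|g_{G_\gamma}-g_{G_*}\|_2\lesssim\gamma^2+\Delta_n=O(n^{-1/2})$, its probability under $G_*$ is bounded away from zero. \qed

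\section{Proofs of other Theorems}

Write $\Phi(\vartheta):=(\Phi(\vartheta,t_l))_{l\le M}$, and let $J(\vartheta)$ be its Jacobian on the state space. Put $\delta(s):=\min_{i\ne j}|s_i-s_j|$. A non-resonant state $\vartheta^*\in\St_{k_*}$ has two properties, both obtained by taking $K=\Gamma=\R$ and $z^u=e^{tu}$.

\smallskip\noindent
\emph{(P.1)} If $\vartheta\in\St_{k'}$, $k'<2k_*$, and $\Phi(\vartheta,\cdot)\equiv\Phi(\vartheta^*,\cdot)$, then $\vartheta$ is a relabeling of $\vartheta^*$. This is Lemma~\ref{lem:two} with all $\beta_i$ and $\beta_j^*$ zero, in which case the element $\Psi_t$ of $K[\Gamma]$ is identically zero. By the zero count, agreement at $k'k_*$ temperatures is enough.

\smallskip\noindent
\emph{(P.2)} The state $\vartheta^*$ is regular. Indeed, given $AD=BN$, subtract a multiple of $(N,D)$ from $(A,B)$ so that $B$ loses one term, and apply Lemma~\ref{lem:faces}.

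\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

The inputs at which $\theta_{G_*}(x)$ is resonant lie in the zero sets of countably many nonzero analytic functions. We can therefore fix an interior point $x_0$ at which $\vartheta^*:=\theta_{G_*}(x_0)$ is non-resonant.

\medskip\noindent
\textbf{Step 1 - Invert at one input.} We show that the schedules in the theorem satisfy:
\begin{enumerate}
\item[(i)] if $\vartheta\in\St_{k'}$, $k'\le k$, and $\Phi(\vartheta)=\Phi(\vartheta^*)$, then $\vartheta$ is a relabeling of $\vartheta^*$;
\item[(ii)] $J(\vartheta^*)$ is injective.
\end{enumerate}
The derivative of $\Phi(\cdot,t)$ at $\vartheta^*=(s,v)$ in a nonzero direction $(\dot s,\dot v)$ is
\[
D(t)^{-2}\sum_{i,j}\big(\dot v_i+t\dot s_i(v_i-v_j)\big)e^{t(s_i+s_j)} .
\]
By (P.2) and Lemma~\ref{lem:jac}, it is not identically zero in $t$. It thus has fewer than $k_*+2\binom{k_*}2=k_*^2$ zeros. With (P.1), this proves (i) and (ii) whenever $M\ge kk_*$.

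Now let $M\ge2k$. The $2k_*-1$ partial derivatives are linearly independent analytic functions of $t$. A maximal minor of $J(\vartheta^*)$ is therefore a nonzero analytic function of the schedule, and (ii) holds almost everywhere.

For (i), put $f(\vartheta,t)=\Phi(\vartheta,t)-\Phi(\vartheta^*,t)$. If $\vartheta$ violates (i), then by (P.1) the function $f(\vartheta,\cdot)$ has a zero of some finite order $r_l\ge1$ at each $t_l$. For fixed $k'$ and $(r_l)$, the conditions
\[
\partial_t^{r_l-1}f(\vartheta,t_l)=0\ne\partial_t^{r_l}f(\vartheta,t_l),\qquad l\in[M],
\]
define, by the implicit function theorem, a manifold of dimension $2k'-1<M$ in the variables $(\vartheta,t_1,\dots,t_M)$. Its projection to the schedules is null. There are countably many such manifolds, so (i) holds almost everywhere.

\medskip\noindent
\textbf{Step 2 - Extend to all inputs.} Let $\epsilon=\|g_G-g_{G_*}\|_2$. As $\Ls\le1$, we may assume that $\epsilon$ is below a fixed constant. Lemma~\ref{lem:analytic} gives
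\[
\sup_{x\in\X}\|\Phi(\theta_G(x))-\Phi(\theta_{G_*}(x))\|\lesssim\epsilon .
\]
By (ii), $\Phi$ is bi-Lipschitz on a ball of some radius $r$ around $\vartheta^*$. By (i) and compactness, for small $\epsilon$ the list $G$ has $k_*$ experts, and $\|\theta_G(x_0)-\vartheta^*\|\le r/2$ after relabeling. The maps $\theta_G$ have a common Lipschitz constant. Hence on a fixed ball $U$ around $x_0$, both $\theta_G$ and $\theta_{G_*}$ stay within $r$ of $\vartheta^*$, and $\sup_U\|\theta_G-\theta_{G_*}\|\lesssim\epsilon$. Applying Lemma~\ref{lem:analytic} to each coordinate of $\theta_G-\theta_{G_*}$ extends this bound to $\X$. The rate follows from Proposition~\ref{prop:reg}.

\medskip\noindent
\textbf{Step 3 - Short schedules.} If $M\le2k_*-2$, the analytic map $\Phi$ has rank less than $\dim\St_{k_*}=2k_*-1$. Its rank is maximal on an open set of full measure. The constant rank theorem gives the required curve through each point of that set. \qed

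\subsection{Proof of Theorem~\ref{thm:nonpar}}\label{app:nonpar}

\textbf{Proof overview.} Inverting a regression estimate directly would amplify its bias near the ties. We use such an inverse only as a pilot, correct it by one Newton step on fresh data, and smooth the result. For the lower bound, we perturb the router and the experts together near a tie.

\medskip\noindent
\textbf{Proof of the upper bound \eqref{eq:upper}.} Let $r_n=(\log n/n)^{\alpha/(2\alpha+d)}$, and let $h\asymp(\log n/n)^{1/(2\alpha+d+2m)}$ be the reciprocal of an integer. Since $\alpha\ge d+m$,
\[
2\alpha(2\alpha+d+2m)-(\alpha+3m)(2\alpha+d)=2\alpha(\alpha-m)+\alpha d-3md\ge3d(\alpha-m)>0 .
\]
Therefore
\begin{equation}\label{eq:rn}
r_n^2\lesssim h^{\alpha+3m}.
\end{equation}
All bounds below are uniform in the true $\theta\in\mathcal U$.

\medskip\noindent
\textbf{Step 1 - A pilot with the correct labels.} The functions $g_\theta(\cdot,t_l)$ lie in a fixed H\"older ball. By \cite{stone}, the first half of the sample gives estimates of them whose supremum error is $O(r_n)$ with probability tending to one. Let $\widetilde\theta=(\widetilde s,\widetilde v)\in\mathcal H_k$ minimize the supremum distance to these estimates. We work on the event that
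\begin{equation}\label{eq:pilot}
\sup_x\|\Phi(\widetilde\theta(x))-\Phi(\theta(x))\|\lesssim r_n .
\end{equation}

We claim that any $\theta'\in\mathcal H_k$ with $\Phi(\theta')=\Phi(\theta^*)$ on $\X$ is a relabeling of $\theta^*$. By (B.1) and (P.1), it has $k_*$ experts and the finitely many closed sets $\{\theta'=\sigma\theta^*\}$ cover $\X$. The union of their interiors is dense, so the closed sets $\{\theta'=\sigma\theta^*,\ \nabla\theta'=\nabla\sigma\theta^*\}$ also cover $\X$. By (B.2) the latter sets are disjoint. As $\X$ is connected, one of them equals $\X$, which proves the claim.

Fix a small $\epsilon_1>0$. The class $\mathcal H_k$ is compact in $C^1$. By the claim and \eqref{eq:pilot}, if $\epsilon_0\le\epsilon_1$ is small and $n$ is large, then $\widetilde\theta$ has $k_*$ experts and $\|\widetilde\theta-\theta^*\|_{C^1}\le\epsilon_1$ after relabeling. The constants in the next steps do not depend on $\epsilon_1$ once it is small.

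\medskip\noindent
\textbf{Step 2 - Half of every cube is far from the ties.} For a cube $Q\subseteq\X$ of side $b$, let
\[
E_Q:=\{x\in Q:\delta(\widetilde s(x))\ge a_Q\},
\]
where $a_Q$ is the largest number for which this set has at least half the volume of $Q$.

By (B.2), each difference $f=\widetilde s_i-\widetilde s_j$, $i\neq j$, satisfies $|f|+\|\nabla f\|\gtrsim1$. Its second derivatives are bounded. So if $b$ is below a constant $b_0$, either $|f|$ or the modulus of one partial derivative of $f$ is bounded below throughout $Q$. In both cases, for small $\gamma$, the set $\{|f|<\gamma b\}$ fills a fraction $O(\gamma)$ of $Q$. Hence $a_Q\gtrsim b$. By Lemma~\ref{lem:jac} and the compactness of $\theta^*(\X)$, the Jacobian is injective on $E_Q$ and its pseudo-inverse satisfies
\begin{equation}\label{eq:pinv}
\|J(\widetilde\theta(x))^+\|\lesssim b^{-m},\qquad x\in E_Q .
\end{equation}

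The Remez inequality \cite{remez} bounds the supremum on $Q$ of a polynomial $p$ of bounded degree by a constant times its supremum on any subset with a quarter of the volume. Applying it to the part of $E_Q$ where $p^2$ is at most twice its average over $E_Q$ gives
\begin{equation}\label{eq:remez}
\sup_Qp^2\lesssim b^{-d}\int_{E_Q}p^2\qquad\text{if }\deg p<\alpha .
\end{equation}

\noindent
\textbf{Step 3 - Accuracy of the pilot.} Let $e(x)=\|\widetilde\theta(x)-\theta(x)\|$ and $\bar e=\sup_xe(x)\lesssim\epsilon_1$. Taylor's formula for $\Phi$, with \eqref{eq:pilot} and \eqref{eq:pinv}, gives
\begin{equation}\label{eq:quad}
e(x)\lesssim b^{-m}\big(r_n+e(x)^2\big),\qquad x\in E_Q .
\end{equation}
On $Q$, the map $\widetilde\theta-\theta$ is within $O(b^\alpha)$ of its Taylor polynomial. By \eqref{eq:remez} and \eqref{eq:quad}, there is $C_1$ such that
\[
\bar e\le C_1\big(b^\alpha+b^{-m}r_n+b^{-m}\bar e^{\,2}\big)\qquad\text{for all }0<b\le b_0 .
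\]
If $\bar e>0$, choose $b^m=4C_1\bar e$. Since $\alpha>m$, for small $\epsilon_1$ we have $b\le b_0$ and $C_1b^\alpha\le\bar e/4$. We get $\bar e\le\bar e/2+r_n/(4\bar e)$, that is, $\bar e^{\,2}\le r_n/2$. By \eqref{eq:rn}, $\bar e=o(h^m)$. For cubes of side $h$, the quadratic term in \eqref{eq:quad} can therefore be absorbed, leaving
\begin{equation}\label{eq:e}
e(x)\lesssim h^{-m}r_n,\qquad x\in E_Q .
\end{equation}

\noindent
\textbf{Step 4 - Correct and smooth.} For an observation in the second half with $T_i=t_l$, let $\mathbf e_l$ be the $l$-th unit vector of $\R^M$ and put
\[
Z_i:=\widetilde\theta(X_i)+M\,J(\widetilde\theta(X_i))^+\,\mathbf e_l\,\big(Y_i-g_{\widetilde\theta}(X_i,T_i)\big).
\]
Partition $\X$ into cubes $Q$ of side $h$. On each cube, let $\widehat\theta_n$ be the least squares fit of a polynomial of degree less than $\alpha$ to the pairs $(X_i,Z_i)$ with $X_i\in E_Q$.

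Condition on the first half of the sample. For $x\in E_Q$, the bounds \eqref{eq:pinv}, \eqref{eq:e} and \eqref{eq:rn} give
\[
\mathbb E[Z_i\mid X_i=x]=\widetilde\theta+J(\widetilde\theta)^+\big[\Phi(\theta)-\Phi(\widetilde\theta)\big]=\theta(x)+O(h^{-3m}r_n^2)=\theta(x)+O(h^\alpha).
\]
Given $X_i=x$, the centered vector $Z_i$ is sub-Gaussian with scale $O(h^{-m})$.

Let $V(x)$ be the vector of monomials of degree less than $\alpha$, in coordinates that rescale $Q$ to the unit cube. By \eqref{eq:remez}, the expectation of
\[
(nh^d)^{-1}\sum_i\mathbf 1_{E_Q}(X_i)V(X_i)V(X_i)^\top
\]
has eigenvalues bounded away from zero and infinity. Since $nh^d/\log n\to\infty$, Bernstein's inequality gives the same for the matrices themselves, in all cubes at once, with probability tending to one.

On this event, the fit is a linear smoother that reproduces polynomials of degree less than $\alpha$. It has $O(nh^d)$ nonzero weights, each of size $O(1/(nh^d))$. Its bias is thus $O(h^\alpha)$. Given the inputs, each centered polynomial coefficient is sub-Gaussian with scale $O(h^{-m}(nh^d)^{-1/2})$. A union bound over the cubes shows that, with probability tending to one,
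\[
\sup_x\|\widehat\theta_n(x)-\theta(x)\|\lesssim h^\alpha+h^{-m}\sqrt{\frac{\log n}{nh^d}}\asymp h^\alpha .
\]

\noindent
\textbf{Proof of the lower bound \eqref{eq:lower}.} Now let $h=n^{-1/(2\alpha+d+2m)}$. Let $x_0$ be the input in (B.3), with tied indices $1,\dots,m$. The gradients $a_i=\nabla s_i^*(x_0)$, $i\le m$, are distinct. Choose a closed ball $B$ with center $y_0$ such that $x_0+hB\subseteq\X$ for small $h$, and such that the numbers $a_i^\top y$ are distinct for each $y\in B$. Let $\psi$ be smooth and supported in the interior of $B$, with $\psi(y_0)=1$.

\medskip\noindent
\textbf{Step 1 - The perturbation.} At $x=x_0+hy$ with $y\in B$, write $(s,v)=\theta^*(x)$. Put $P_i(z)=\prod_{j\le m,\,j\ne i}(z-s_j)$ and $\lambda=\gamma h^{\alpha+m}\psi(y)$, where $\gamma>0$ is a constant. Define
\begin{equation}\label{eq:pert}
\dot s_i=\frac{\lambda}{P_i(s_i)},\qquad \dot v_i=-\frac{\lambda}{P_i(s_i)}\sum_{j\le m,\,j\ne i}\frac{v_i-v_j}{s_i-s_j},\qquad i\le m .
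\end{equation}
Set the perturbation to zero for $i>m$ and outside $x_0+hB$. The sum $\sum_if(s_i)/P_i(s_i)$ is the divided difference of $f$ of order $m-1$. In particular, $\sum_i\dot s_i=0$.

As functions of $y$, the ratios $(s_i-s_j)/h$ are bounded in $C^\alpha(B)$ and converge uniformly to $(a_i-a_j)^\top y$. Hence $\dot s$ and $\dot v$ have $C^\alpha$ norms $O(\gamma h^{\alpha+1})$ and $O(\gamma h^\alpha)$ in $y$, and $O(\gamma)$ in $x$. For a small fixed $\gamma$, the map $\theta':=\theta^*+(\dot s,\dot v)$ lies in $\mathcal U$.

\medskip\noindent
\textbf{Step 2 - The outputs are close.} The first-order change in the denominator is
\[
\dot D(t)=\lambda t\sum_{i\le m}e^{ts_i}/P_i(s_i)=O(h^{\alpha+m}).
\]
The first-order change $\dot N(t)$ in the numerator is the value at $f(z)=e^{tz}$ of the functional
\[
\Lambda(f):=\sum_{i\le m}\big(\dot v_if(s_i)+\dot s_iv_if'(s_i)\big).
\]
Identity \eqref{eq:identity}, applied to the $m$ nodes $s_1,\dots,s_m$, shows that $\Lambda(P_i)=0$ for every $i$. So $\Lambda$ annihilates all polynomials of degree less than $m$. Subtracting the Taylor polynomial of $e^{tz}$ at $s_1$ gives
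\[
|\dot N(t)|\lesssim h^m\|\dot v\|+h^{m-1}\|\dot s\|\lesssim h^{\alpha+m}.
\]
The second-order remainder of $\Phi$ is $O(h^{2\alpha})$, and $\alpha\ge m$. Therefore $n\|g_{\theta'}-g_{\theta^*}\|_2^2\lesssim nh^{2\alpha+2m+d}=1$.

\medskip\noindent
\textbf{Step 3 - The experts are far apart.} At $y=y_0$, the vector $h^{-\alpha}\dot v$ converges to the vector $\dot v$ given by \eqref{eq:pert} with $\lambda=\gamma$, $s_i=a_i^\top y_0$ and $v=v^*(x_0)$. Suppose this limit were zero. For these data, the annihilation property of $\Lambda$ would give
\[
\sum_{i\le m}v_is_i^r/P_i(s_i)=0,\qquad 0\le r\le m-2 .
\]
This Vandermonde system in $(v_1,\dots,v_m)$ has rank $m-1$ and is solved by constant vectors. So $v_1=\dots=v_m$, contrary to (B.3). Hence $\sup_x\|\dot v(x)\|\gtrsim h^\alpha$.

By (B.1) the true experts are distinct functions, so for small $h$ no relabeling reduces this distance. The two models are thus $\gtrsim h^\alpha$ apart in their experts and have bounded Kullback--Leibler divergence. This proves \eqref{eq:lower}.

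\medskip\noindent
\textbf{Two experts.} Here $\Phi=a+u\tanh(ts_1)$, with $a=(v_1+v_2)/2$ and $u=(v_1-v_2)/2\ne0$. Its derivative is
\[
\dot a+(\dot us_1+u\dot s_1)\,t\,\mathrm{sech}^2(ts_1)+\dot us_1^3\cdot\frac{\tanh(ts_1)-ts_1\,\mathrm{sech}^2(ts_1)}{s_1^3}.
\]
As $s_1\to0$, the three functions of $t$ tend to $1$, $t$ and $2t^3/3$, which are linearly independent on the schedule. Thus $\|J^+\|\lesssim\delta(s)^{-3}$ near a tie. States with $s_1\ne0$ are non-resonant, hence regular, and by (B.2) they occur on a dense set. The upper bound used regularity and $m$ only through \eqref{eq:pinv}, so it holds with $3$ in place of $m$.

For the lower bound, take $x_0$ at a tie, $\dot a=0$, $\dot u=\gamma h^\alpha\psi(y)$ and $\dot s_1=-\dot us_1/u$. This perturbation has $C^\alpha$ norm $O(\gamma)$ and changes the output by $O(h^{\alpha+3})$ on a set of volume $O(h^d)$. We conclude as above. \qed

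\section{Auxiliary Results}

\subsection{Proof of Proposition~\ref{prop:reg}}\label{app:reg}

\begin{lemma}\label{lem:analytic}
Let $F(x,\xi)$ be real analytic near $\X\times\Xi$, where $\Xi$ is a compact subset of a Euclidean space. For every open ball $U\subseteq\X$ and every integer $p\ge0$, we have $\|F(\cdot,\xi)\|_{C^p(\X)}\lesssim\|F(\cdot,\xi)\|_{L^2(U)}$ uniformly in $\xi\in\Xi$.
\end{lemma}

\begin{proof}
Otherwise the ratio of the two norms tends to infinity along some sequence $\xi_r\to\xi_0$. Extend $F$ to a bounded holomorphic function on $W\times B$, where $W$ is a bounded connected complex neighborhood of $\X$ and $B$ is a complex ball around $\xi_0$. Let $\mathbb H$ be the Hilbert space of square-integrable holomorphic functions on $W$. Its norm dominates the $C^p(\X)$ norm. By the uniform boundedness principle, there is $\lambda\in\mathbb H^*$ for which $|\lambda F(\cdot,\xi_r)|/\|F(\cdot,\xi_r)\|_{L^2(U)}$ is unbounded.

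The functionals $\lambda_\varphi f=\int_U\varphi f$, $\varphi\in L^2(U)$, have trivial common kernel by the identity theorem. They are therefore dense in $\mathbb H^*$. So $\xi\mapsto\lambda F(\cdot,\xi)$ is a uniform limit on $B$ of holomorphic functions of the form $\xi\mapsto\lambda_\varphi F(\cdot,\xi)$.

Ideals of holomorphic germs at a point are closed under uniform convergence on a neighborhood of that point \cite[Section 6.3]{hormander}. Hence, near $\xi_0$, the function $\lambda F(\cdot,\xi)$ is a finite combination of functions $\lambda_\varphi F(\cdot,\xi)$ with holomorphic coefficients. This gives $|\lambda F(\cdot,\xi)|\lesssim\|F(\cdot,\xi)\|_{L^2(U)}$ near $\xi_0$, a contradiction.
\end{proof}

Apply the lemma to $f=g_G-g_{G_*}$ with $\xi=(G,G_*,t)$, separately for each pair of list lengths. If $\|f\|_2\neq0$, then $\phi(x,l):=f(x,t_l)/\|f\|_2$ lies in a fixed ball of $C^d(\X)^M$. This ball has metric entropy $O(1/\epsilon)$ in supremum norm \cite[Section 2.7]{vdv}. So the classes $\{\varepsilon\phi\}$ and $\{\phi^2\}$ have finite bracketing integrals, and their empirical means are uniformly within $O_P(n^{-1/2})$ of their expectations \cite[Section 2.14]{vdv}. These bounds involve neither $G_*$ nor the values $t_l$. With probability tending to one, for all $G$,
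\begin{equation}\label{eq:rss}
\mathrm{RSS}(G)-\mathrm{RSS}(G_*)=\sum_if(X_i,T_i)^2-2\sum_i\varepsilon_if(X_i,T_i)\ge\frac n2\|f\|_2^2-O_P(\sqrt n)\,\|f\|_2 .
\end{equation}
The left side is nonpositive at $\widehat G_n$, which proves the proposition. \qed

\subsection{The Jacobian near a tie}

\begin{lemma}\label{lem:jac}
Let $\vartheta^0\in\St_{k_*}$ be a regular state in which at most $m$ scores share any one value, and let $M\ge2k_*^2$. For all $\vartheta=(s,v)$ near $\vartheta^0$ and all $\dot\vartheta\in\St_{k_*}$,
\[
\|J(\vartheta)\dot\vartheta\|\gtrsim\delta(s)^m\|\dot\vartheta\| .
\]
\end{lemma}

\begin{proof}
We may assume $\delta(s)>0$. Let the first score of $\vartheta^0$ be untied. Subtract $\dot s_1$ from every coordinate of $\dot s$. This does not change the derivative of $\Phi$ and does not decrease $\|\dot s\|$. That derivative is $(\dot ND-N\dot D)/D^2$, where
\[
\dot N=\sum_j(\dot v_j+t\dot s_jv_j)e^{ts_j},\qquad \dot D=\sum_{j\ge2}\dot s_jte^{ts_j}.
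\]
Put $P(z)=\prod_j(z-s_j)$ and $P_i(z)=P(z)/(z-s_i)$. Then $(A,B)=(\dot N,\dot D)$ solves the differential equations $P(\partial_t)^2A=0$ and $P_1(\partial_t)^2B=0$. Consider the linear map sending the initial data at $t=0$ of any such solution to the vector $((AD-BN)(t_l))_{l\le M}$. Its matrix is continuous in $\vartheta$, including at ties.

This map is injective at $\vartheta^0$. Indeed, $AD-BN$ is annihilated by $\prod_jP(\partial_t-s_j)^2$, which has order $2k_*^2$. If it vanishes on the schedule, it vanishes identically by the zero count. Write $A=\sum_rt^rA_r$ and $B=\sum_rt^rB_r$, with $A_r,B_r$ in the span of the $e^{ts_j}$. Then $A_rD=B_rN$ for each $r$, and regularity gives $(A_r,B_r)=c_r(N,D)$. The frequency $s_1$ occurs in $D$ but not in $B_r$, so $c_r=0$.

The map is therefore uniformly injective near $\vartheta^0$. With $\epsilon=\|J(\vartheta)\dot\vartheta\|$, the initial data of $\dot N$ and $\dot D$ are $O(\epsilon)$. By the differential equations, so are their derivatives at $0$ up to any fixed order. Since $\dot D^{(r+1)}(0)=(r+1)\sum_j\dot s_js_j^r$, we obtain
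\[
\lambda_i:=\dot s_iP_i(s_i)=\sum_j\dot s_jP_i(s_j)=O(\epsilon).
\]
For distinct nodes, $P_i'(s_j)=P_j(s_j)/(s_j-s_i)$ if $j\ne i$, and $P_i'(s_i)=P_i(s_i)\sum_{j\ne i}(s_i-s_j)^{-1}$. This yields the algebraic identity
\begin{equation}\label{eq:identity}
\sum_j\big(\dot v_jP_i(s_j)+\dot s_jv_jP_i'(s_j)\big)=\dot v_iP_i(s_i)+\sum_{j\ne i}\frac{\lambda_iv_i-\lambda_jv_j}{s_i-s_j}.
\end{equation}
The left side equals $(P_i(\partial_t)\dot N)(0)=O(\epsilon)$. So $|\dot v_iP_i(s_i)|\lesssim\epsilon/\delta(s)$. Finally, $|P_i(s_i)|\gtrsim\delta(s)^{m-1}$ near $\vartheta^0$, and the lemma follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

Let $\mathcal V\subset\St_{k_*}$ be a linear subspace of codimension greater than $d$. The image of $\theta^0(\X)$ in $\St_{k_*}/\mathcal V$ is null, so almost every translate of $\theta^0(\X)$ avoids $\mathcal V$. The same holds for a countable union of such subspaces. This applies to the states with $d+2$ tied scores. It also applies to the states with no untied score, which have codimension at least $k_*/2>d$.

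Consider any other irregular state. Let $\rho\ge1$ be the rank of the lattice generated by the differences $s_j-s_1$, and let $a_j\in\mathbb Z^\rho$ be their coordinates in a basis. After division by $e^{ts_1}$, we can regard $D=\sum_jz^{a_j}$ and $N=\sum_jv_jz^{a_j}$ as real Laurent polynomials in $\rho$ variables. If they were coprime, $AD=BN$ would imply $(A,B)=H\cdot(N,D)$. Comparing the largest and smallest frequencies in $B=HD$ would make $H$ constant, and the state would be regular. Hence some irreducible factor $q$ of $D$ divides $N$.

The monomials $z^{a_j}$ generate the fraction field of $\R[z^{\pm1}]/(q)$, which has transcendence degree $\rho-1$. One of them is $1$, so modulo $q$ they span a space of dimension at least $\rho$. Divisibility of $N$ by $q$ thus imposes at least $\rho$ independent linear conditions on $v$. For fixed $(a_j)$, the vector $s$ lies in a subspace of dimension $\rho$. So the state lies in a subspace of dimension at most $k_*$, that is, of codimension at least $k_*-1>d$. There are countably many choices of $(a_j)$ and $q$, up to units. Hence almost every translate is regular everywhere and has $m\le d+1$.

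Resonant states form a null set, so almost every translate is non-resonant at all rational inputs. This proves (B.1). Sard's theorem for the $C^d$ functions $s_i^0-s_j^0$ gives (B.2). Finally, fix the shift of the scores and an input where $m$ of them tie. Almost every shift of the values makes the experts distinct there, which gives (B.3). \qed

\end{document}
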